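# Necessary and Sufficient Conditions of Convergence for Discrete Approximations of Higher Order Convex Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality conditions for polyhedral differential inclusions are often obtained by a formal passage to the limit in a difference scheme. We study when this passage is valid if the state constraints are kept exactly and no constraint qualification is assumed. The inclusions have any order, do not depend on time, and have a closed convex graph and bounded values. The initial data are fixed and the right endpoint is free. We prove that a Runge–Kutta scheme with nonnegative weights converges for all such inclusions and all initial data, at all but countably many horizons, if and only if its stability function and stage functions are absolutely monotonic on $(-\infty,0]$. Backward differences have this property, while explicit methods and methods of order at least two do not. Forward differences fail already for a polyhedral inclusion. We also prove that Slater's condition holds automatically at every interior point of the set of feasible initial data. At such points all these schemes converge with first order, and for convex costs the passage to the limit in the discrete Euler–Lagrange inclusions is rigorous.

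*2020 Mathematics Subject Classification.* Primary 49M25; Secondary 34A60, 49K15, 65L06, 90C25.

*Keywords.* Differential inclusions, Higher order, Polyhedral, State constraints, Discrete approximation, Slater condition.

## 1. Introduction

The subject of this paper is the passage to the limit from discrete to differential inclusions. The continuous problem, labeled $(PC)$, is

$$\text{minimize}\quad \int_0^T f(x(t),t)\,dt+\varphi_0\big(x(T),\dots,x^{(s-1)}(T)\big) \tag{1}$$

subject to

$$x^{(s)}(t)\in F\big(x(t),\dots,x^{(s-1)}(t)\big)\ \text{ a.e.},\qquad x^{(j)}(0)=\theta_j,\quad j=0,\dots,s-1. \tag{2}$$

Here $x(t)\in\mathbb R^n$, and $f,\varphi_0$ are real-valued continuous functions. The values of $F$ may be empty, so (2) contains the state constraint $(x,\dots,x^{(s-1)})\in\operatorname{dom}F$. We assume throughout:

**(H)** *The graph of $F$ is nonempty, closed and convex, and the values of $F$ are bounded.*

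This covers the polyhedral mappings

$$F(v_0,\dots,v_{s-1})=\{v_s:\ P_0v_0+\dots+P_{s-1}v_{s-1}-Qv_s\le d\} \tag{3}$$

with nonempty graph for which $Qv\ge0$ implies $v=0$. It also covers time-invariant linear control systems with a compact convex control set and closed convex state or mixed constraints.

Put $X=(x,\dots,x^{(s-1)})$ and $\theta=(\theta_0,\dots,\theta_{s-1})$. Let $\Gamma$ be the closed convex set of pairs $\big((v_0,\dots,v_{s-1}),(v_1,\dots,v_s)\big)$ with $v_s\in F(v_0,\dots,v_{s-1})$. A *trajectory* is an absolutely continuous function $X$ such that

$$Z(t):=(X(t),X'(t))\in\Gamma\quad\text{a.e.}$$

The set of trajectories on $[0,T]$ with $X(0)=\theta$ is denoted by $\mathcal X_T(\theta)$. We regard $f$ as a function of $(X,t)$.

Fix a Runge–Kutta method with matrix $A=(a_{ij})_{i,j=1}^q$ and weights $b_j\ge0$, $\sum b_j=1$. For each step $\delta>0$ choose an integer $N$ with $T-s\delta<N\delta\le T$. The discrete-approximation problem $(PDA)$ is

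$$\text{minimize}\quad \delta\sum_{k=0}^{N-1}f(X_k,k\delta)+\varphi_0(X_N)$$

subject to $X_0=\theta$ and, for $0\le k<N$ and $1\le i\le q$,

$$X_{ki}=X_k+\delta\sum_j a_{ij}V_{kj},\qquad X_{k+1}=X_k+\delta\sum_j b_jV_{kj}, \tag{4}$$

$$(X_{ki},V_{ki})\in\Gamma,\qquad X_k\in\operatorname{dom}F. \tag{5}$$

For $q=1$, the choice $a_{11}=0$ replaces the derivatives in (2) by forward differences, and $a_{11}=1$ replaces them by backward differences.

Let $\mathcal X^\delta_T(\theta)$ consist of the piecewise linear interpolants of the feasible sequences $X_0,\dots,X_N$, kept constant on $[N\delta,T]$. We say that the scheme *converges at* $(\theta,T)$ if $\mathcal X_T^\delta(\theta)\to\mathcal X_T(\theta)$ as $\delta\to0$, in the Hausdorff distance of the uniform norm. When $\mathcal X_T(\theta)$ is empty, this means that $\mathcal X_T^\delta(\theta)$ is empty for small $\delta$.

Demir Sağlam and Mahmudov [6], following the approach of [11], apply forward differences to the mapping (3). They derive discrete optimality conditions, let $\delta\to0$ formally, and verify that the resulting conditions are sufficient for $(PC)$. Whether $(PDA)$ approximates $(PC)$ is not examined there. The difficulty is that a discretization error, however small, can violate a state constraint which every trajectory touches.

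The convergence theorems known to us avoid this difficulty in one of two ways. Some assume regularity: a Lipschitz mapping without state constraints [7], an inward pointing condition [1], or independence of the active constraints together with second order conditions [3], [8]. Others enlarge the constraints or the dynamics of the discrete problem [12], [15]. These results allow nonlinear dynamics. For the convex class (H) we dispense with both devices and obtain the following.

- We characterize the methods that converge for every $F$ and every $\theta$, at all but countably many horizons. Backward differences are among them. Explicit methods and methods of order at least two are not.
- We prove that Slater's condition holds at every interior point of the set of feasible initial data. Consequently, for each $T$, every method converges for almost every $\theta$.

Absolute monotonicity and the resulting order barrier are known from the work of Bolley and Crouzeix [2] and Spijker [17]. There they govern positivity and contractivity for linear equations at all step sizes. Representing a rational scheme by convolution powers of a measure is also classical [10]. In those settings the flow preserves the relevant set for all time. A trajectory of (2) may cease to exist shortly after $T$, and our main task is to average it nevertheless without leaving $\Gamma$. We also borrow Cramér's change of measure [5] and the idea of reducing a convex problem to a smaller affine space [4].

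The sections are arranged in the following way.

In Section 2 we prove compactness and an averaging lemma for trajectories on a finite interval.

In Section 3 we obtain the necessary and sufficient condition of convergence.

In Section 4 we establish Slater's condition, deduce first order estimates, and pass to the limit in the Euler–Lagrange inclusions.

In Section 5 we give polyhedral problems on which the usual schemes fail, and examples that delimit the hypotheses.

## 2. Compactness and Averaging of Trajectories

We begin with the standard half of the convergence problem.

**Lemma 2.1.** *The set $\operatorname{dom}F$ is closed, and $\mathcal X_T(\theta)$ is a compact convex set of uniformly Lipschitz functions. For small $\delta$, the feasible points of $(PDA)$ are bounded independently of $\delta$. Every sequence $X^\delta\in\mathcal X^\delta_T(\theta)$ with $\delta\to0$ has a subsequence converging uniformly to an element of $\mathcal X_T(\theta)$.*

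*Proof.* There is a constant $c$ with $|V|\le c(1+|X|)$ on $\Gamma$. Otherwise a sequence of points $(X,V)/|V|$ would converge to a nonzero recession direction $(0,V^0)$ of $\Gamma$, and the nonempty values of $F$ would be unbounded. In particular, $\operatorname{dom}F$ is closed.

For small $\delta$, (4) and (5) give $\max_i|V_{ki}|\le2c(1+|X_k|)$. Gronwall's inequality now yields all the bounds, and the Arzelà–Ascoli theorem yields convergent subsequences.

On the $k$-th step, $(X^\delta,(X^\delta)')$ is within $O(\delta)$ of $\sum_j b_j(X_{kj},V_{kj})\in\Gamma$. Hence, for a uniform limit $X$, the mean of $(X,X')$ over every subinterval belongs to $\Gamma$. By Lebesgue's differentiation theorem, $X$ is a trajectory. The same argument shows that $\mathcal X_T(\theta)$ is closed, and its convexity is clear. □

Thus the scheme converges at $(\theta,T)$ if and only if

$$\operatorname{dist}\big(X,\mathcal X_T^\delta(\theta)\big)\to0\quad\text{for every }X\text{ in a dense subset of }\mathcal X_T(\theta). \tag{6}$$

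The discrete and continuous costs differ by $o(1)$ uniformly on $\mathcal X^\delta_T(\theta)$. Convergence of the scheme therefore implies that the optimal values converge and that all cluster points of discrete minimizers solve $(PC)$.

The *hull* of a nonempty family of trajectories is the smallest affine subspace $\mathcal A$ that contains $Z(t)$ a.e. for each member of the family. It is the affine hull of their essential ranges, so $\operatorname{aff}(\Gamma\cap\mathcal A)=\mathcal A$.

**Lemma 2.2.** *Every hull has the form*

$$\mathcal A=\{(Y,v(Y)+u):\ Y\in W,\ u\in U\}, \tag{7}$$

*where $W$ is an affine space with direction space $W_0$, the map $v:W\to W_0$ is affine, and $U$ is a linear subspace of $W_0$.*

*Proof.* Let $W$ be the projection of $\mathcal A$ on the first factor. By continuity every member of the family stays in $W$, so its derivative lies in $W_0$ a.e. Minimality gives $\mathcal A\subset W\times W_0$. Take for $Y\mapsto(Y,v(Y))$ an affine right inverse of the projection $\mathcal A\to W$, and for $\{0\}\times U$ the kernel of its linear part. □

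The next lemma continues a trajectory inside its hull. The continuation may leave $\Gamma$, but its means with respect to rapidly decreasing weights do not.

**Lemma 2.3.** *Let $X$ be a trajectory on $[t_0,t_1]$ with hull $\mathcal A$. Then $X$ has a locally Lipschitz continuation to $[t_0,\infty)$ with $Z(t)\in\mathcal A$ and $|Z(t)|\le Ce^{\gamma t}$ a.e., for some $C,\gamma>0$.*

*Moreover, there are compact sets $B_1,\dots,B_r\subset(t_0,t_1)$ of positive measure and a number $\kappa>0$ with the following property. If $\mu$ is a finite positive absolutely continuous measure on $(t_0,\infty)$ and*

$$\int_{t_1}^\infty e^{\gamma t}\,d\mu<\kappa\min_j\mu(B_j), \tag{8}$$

*then the $\mu$-mean of $Z$ lies in the relative interior $\operatorname{ri}(\Gamma\cap\mathcal A)$.*

*Proof.* Continue $X$ beyond $t_1$ by solving $X'=v(X)$ in $W$. This proves the first assertion.

Choose an affine basis $\xi_1,\dots,\xi_r$ of $\mathcal A$ in the essential range of $Z$ on $[t_0,t_1]$. These points belong to $\Gamma$. On the affine functions $\ell:\mathcal A\to\mathbb R$ use the norm $\|\ell\|=\max_j|\ell(\xi_j)|$. Choose $B_j$ of positive measure on which $Z$ lies in $\mathcal A$ and is so close to $\xi_j$ that

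$$|\ell(Z(t))-\ell(\xi_j)|\le\tfrac12\|\ell\|\quad\text{for all }\ell.$$

There is also a constant $C'>0$ such that $|\ell(Z(t))|\le C'\|\ell\|e^{\gamma t}$ for $t>t_1$. Put $\kappa=1/(2C')$.

The mean $\bar\xi$ belongs to $\mathcal A$. If it is not in $\operatorname{ri}(\Gamma\cap\mathcal A)$, separation gives an $\ell$ with $\|\ell\|=1$, $\ell\ge0$ on $\Gamma\cap\mathcal A$ and $\ell(\bar\xi)\le0$. Then $\ell(\xi_j)=1$ for some $j$, and $\ell(Z)\ge0$ a.e. on $[t_0,t_1]$. By (8),

$$\int\ell(Z)\,d\mu\ge\tfrac12\mu(B_j)-C'\int_{t_1}^\infty e^{\gamma t}\,d\mu>0,$$

which contradicts $\ell(\bar\xi)\le0$. □

The same proof gives the mirror statement for continuation to the left.

## 3. Necessary and Sufficient Conditions of Convergence For The Discrete-Approximation Problem

The stage functions and the stability function of the method are the rational functions

$$(S_1(z),\dots,S_q(z))^*=(I-zA)^{-1}(1,\dots,1)^*,\qquad R(z)=1+z\sum_jb_jS_j(z),$$

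where $*$ denotes transposition. They equal $1$ at the origin, and $R'(0)=1$. We call the method *positive* if each $\Phi\in\{R,S_1,\dots,S_q\}$ is the transform

$$\Phi(z)=\int_{[0,\infty)}e^{zu}\,d\nu(u),\qquad z\le0,$$

of a probability measure $\nu$. By Bernstein's theorem [19], this means that each $\Phi$ is *absolutely monotonic* on $(-\infty,0]$: it has no pole there, and it and all its derivatives are nonnegative there.

For a positive method, let $\mu_k$ and $\mu_{ki}$ be the probability measures with transforms $R(\delta z)^k$ and $S_i(\delta z)R(\delta z)^k$. For backward differences and $k\ge1$, the measure $\mu_k$ is the gamma distribution with mean $k\delta$ and variance $k\delta^2$.

**Lemma 3.1.** *Let the method be positive. The measures $\mu_k,\mu_{ki}$ are absolutely continuous on $(0,\infty)$. If $\gamma>0$ and $B\subset(T,T')$ has positive measure, then*

$$\frac1{\mu(B)}\int_{T'}^\infty e^{\gamma t}\,d\mu\longrightarrow0\qquad(\delta\to0),$$

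*uniformly over those $\mu\in\{\mu_k,\mu_{ki}: k\delta\le T\}$ that are not concentrated at $0$.*

*Proof.* All constants below are independent of $\delta$, $k$ and $i$.

*Step 1: one factor.* Let $\Phi$ be a nonconstant function among $R,S_1,\dots,S_q$. It is bounded at $-\infty$. By partial fractions, its measure $\nu$ consists of a possible atom at $0$ and a density $g\ge0$, which is a nonzero exponential polynomial with possibly complex exponents. This proves the first assertion.

The translates of $g$ span a finite-dimensional space. On it, the norms of $L^1(0,1)$ and $L^\infty(0,1)$ are equivalent to the norm of the coefficient vector. Hence, for $u\ge0$,

$$\max_{[u,u+1]}g\le C_1\int_u^{u+1}g,\qquad \int_u^{u+1}g\asymp(1+u)^me^{-\zeta u}. \tag{9}$$

Here $-\zeta$ is the largest real part of an exponent of $g$, and $m$ is the largest degree among the terms with that real part. Since $\nu$ is finite, $\zeta>0$. The transform of $\nu$ equals $\Phi$ on $(-\infty,\zeta)$.

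Set $g=0$ on the negative half-line. For every real $u$ we have

$$\nu([u+h,u+h+1])\ge c\,e^{-\zeta h}\,\nu([u,u+1]),\qquad h\ge1, \tag{10}$$

$$\int_Eg\ge\frac12\int_u^{u+1}g\qquad\text{if }E\subset[u,u+2],\quad |E|\ge2-\frac1{2C_1}. \tag{11}$$

Both are trivial for $u<-1$. For $u\ge-1$, (10) follows from the second estimate in (9) and the bound $\nu([u,u+1])\le C(2+u)^me^{-\zeta u}$. To obtain (11), apply the first estimate in (9) on $[u^+,u^++1]\subset[u,u+2]$, where $u^+=\max(u,0)$.

*Step 2: products.* Let $\sigma$ be the image of $\mu$ under $t\mapsto t/\delta$. Its transform $M$ is $R^k$ or $S_iR^k$. From now on $\zeta$ denotes the smallest of the numbers $\zeta$ belonging to the nonconstant factors of $M$.

Inequalities (10) and (11) are preserved by translations and positive mixtures. Therefore $\sigma$ satisfies (10), since it is a convolution with a factor attaining $\zeta$. Apart from its atom at $0$, the measure $\sigma$ is a positive mixture of translates of the finitely many densities $g$. So its density satisfies (11), with the largest of the constants $C_1$.

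Fix a density point $t_*\in B$ and put $u=t_*/\delta$. Applying (11) to $E=\delta^{-1}B\cap[u,u+2]$, we obtain for small $\delta$

$$\mu(B)\ge\tfrac12\,\sigma([u,u+1]). \tag{12}$$

*Step 3: change of measure.* For $0\le z<\zeta$ let $d\sigma_z(y)=e^{zy}d\sigma(y)/M(z)$. This probability measure has mean $a(z)=(\log M)'(z)\ge0$ and variance $(\log M)''(z)$.

Each factor $\Phi$ of $M$ is finite and at least $1$ on $[0,\zeta)$. The rational function $(\log\Phi)''$ thus has no pole there, and at most a double pole at $\zeta$. As $M$ has at most $T/\delta+1$ factors,

$$(\log M)''(z)\le\omega(z)^2,\qquad \omega(z):=\frac{C_2}{\sqrt\delta\,(\zeta-z)}.$$

Since $R'(0)=1$ and $t_*>T$, we can fix $z_0>0$, below all possible values of $\zeta$, with $T(\log R)'(z_0)<t_*$. For small $\delta$ we then have $a(z_0)+2\omega(z_0)<u$. Hence there is $z\in(z_0,\zeta)$ with

$$a(z)+2\omega(z)=u.$$

By Chebyshev's inequality, $\sigma_z([u-4\omega(z),u])\ge3/4$. This interval is covered by the intervals $[u-h,u-h+1]$ with $h=1,\dots,\lceil4\omega(z)\rceil$, and there are at most $3u$ of them. One of them has $\sigma_z$-measure at least $1/(4u)$, and hence $\sigma$-measure at least $M(z)e^{-z(u-h+1)}/(4u)$. Apply (10) to it and use $(\zeta-z)h\le4C_2/\sqrt\delta+\zeta$. This gives

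$$\sigma([u,u+1])\ge c'\delta\,e^{-4C_2/\sqrt\delta}\,M(z)\,e^{-zt_*/\delta}. \tag{13}$$

On the other hand, as soon as $z_0/\delta\ge\gamma$,

$$\int_{T'}^\infty e^{\gamma t}\,d\mu\le e^{\gamma T'}M(z)\,e^{-zT'/\delta}. \tag{14}$$

By (12)–(14), the ratio in the lemma is at most

$$C\delta^{-1}\exp\Big(\frac{4C_2}{\sqrt\delta}-\frac{z_0(T'-t_*)}\delta\Big),$$

which tends to zero. □

We can now construct discrete trajectories that satisfy all the constraints exactly.

**Theorem 3.2.** *Suppose that (H) holds and the method is positive. Let $X\in\mathcal X_{T'}(\theta)$ with $T'>T$. Then, for all small $\delta$, the problem $(PDA)$ with horizon $T$ has a feasible point satisfying*

$$\max_{k\le N}|X_k-X(k\delta)|=O(\sqrt\delta).$$

*Proof.* Continue $X$ to $[0,\infty)$ by applying Lemma 2.3 to its restriction to $[T,T']$. Since $\operatorname{dom}F$ is closed, it contains $\theta$. Choose a Borel representative of $X'$ with $Z(0)\in\Gamma$, and define

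$$X_k=\int X\,d\mu_k,\qquad (X_{ki},V_{ki})=\int Z\,d\mu_{ki}. \tag{15}$$

These integrals converge for small $\delta$, and $X_0=\theta$.

We first verify (4). If $\mu$ is one of our measures and has transform $\Psi$, then the function $t\mapsto\mu((t,\infty))$ has transform $(\Psi(z)-1)/z$, and

$$\int X\,d\mu=\theta+\int_0^\infty X'(t)\,\mu((t,\infty))\,dt.$$

We have $S_i-1=z\sum_ja_{ij}S_j$ and $R-1=z\sum_jb_jS_j$. Uniqueness of the Laplace transform therefore gives the equalities of measures

$$(\mu_{ki}-\mu_k)((t,\infty))\,dt=\delta\sum_ja_{ij}\,d\mu_{kj},\qquad (\mu_{k+1}-\mu_k)((t,\infty))\,dt=\delta\sum_jb_j\,d\mu_{kj}.$$

Integrating $X'$ against them yields (4).

For (5) it suffices to show that $\int Z\,d\mu\in\Gamma$ for each of our measures $\mu$. On $[0,T]$ we have $Z\in\Gamma$ $\mu$-a.e. If $\mu$ is concentrated at $0$, nothing more is needed. Otherwise apply Lemma 3.1 to each set $B_j$. It shows that, for all $\delta$ below a threshold independent of $k$ and $i$, the restriction of $\mu$ to $(T,\infty)$ satisfies (8). The mean of $Z$ over $(T,\infty)$ thus lies in $\Gamma$. By convexity so does $\int Z\,d\mu$.

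Finally, $\mu_k$ has mean $k\delta$ and variance $k\delta^2(R''(0)-1)=O(\delta)$. Also $\int e^{2\gamma t}d\mu_k=R(2\gamma\delta)^k=O(1)$. Since $|X(t)-X(k\delta)|\le C|t-k\delta|e^{\gamma t}$, the estimate follows from the Cauchy–Schwarz inequality. □

The following theorem is the main result of the paper.

**Theorem 3.3.** *For a Runge–Kutta method with $b_j\ge0$ and $\sum b_j=1$, the following statements are equivalent.*

*(a) The functions $R,S_1,\dots,S_q$ are absolutely monotonic on $(-\infty,0]$.*

*(b) For all $n,s$, every $F$ satisfying (H) and every $\theta$, the scheme converges at $(\theta,T)$ for all $T$ outside a countable set that depends only on $F$ and $\theta$.*

*(c) For all $n,s$, every $F$ satisfying (H) and every $\theta$ from which a trajectory exists on $[0,\infty)$, the system (4), (5) with $X_0=\theta$ is solvable for at least one $\delta>0$ and one $N\ge2$.*

*Proof.* (a)⇒(b). Enumerate the polynomial curves $\psi_j$ in $\mathbb R^{ns}$ with rational coefficients, and put

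$$d_j(T)=\inf_{X\in\mathcal X_T(\theta)}\ \max_{[0,T]}|X-\psi_j|\in[0,\infty].$$

Each $d_j$ is nondecreasing. Hence all the $d_j$ are right continuous at every $T$ outside a countable set.

Fix such a $T$, an element $X\in\mathcal X_T(\theta)$ and $\varepsilon>0$. Choose $j$ with $\max_{[0,T]}|X-\psi_j|<\varepsilon$. Then $d_j(T')<\varepsilon$ for some $T'>T$. So $X$ is within $2\varepsilon$ of a trajectory that continues beyond $T$. Such trajectories are therefore dense in $\mathcal X_T(\theta)$, and Theorem 3.2 gives (6).

(b)⇒(c) is immediate.

(c)⇒(a). Fix $m\ge1$ and take $n=1$, $s=m+1$ and $x(t)=t^m/m!$. Let $X(t)$ be the corresponding vector of derivatives, let $\theta=X(0)$, and let $\Omega$ be the closed convex hull of $\{X(t):t\ge0\}$. Put $F=\{0\}$ on $\Omega$ and $F=\emptyset$ elsewhere. Then (H) holds and $X$ is a trajectory on $[0,\infty)$.

On $\Gamma$ we have $V=JX$, where $J$ is the nilpotent shift matrix. Equations (4) thus force

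$$X_{0i}=S_i(\delta J)\theta,\qquad X_1=R(\delta J)\theta.$$

By (c), there is $\delta>0$ such that $\Phi(\delta J)\theta\in\Omega$ for every $\Phi\in\{R,S_1,\dots,S_q\}$.

Let $h(u)=\sum_{j\le m}h_ju^j$ be nonnegative on $[0,\infty)$. The coordinates of $X(t)=e^{tJ}\theta$ span the polynomials of degree at most $m$, so $h(t/\delta)=\ell(X(t))$ for a linear functional $\ell$. Then $\ell\ge0$ on $\Omega$ and $\ell(\delta^jJ^j\theta)=j!\,h_j$. Consequently

$$\sum_j\Phi^{(j)}(0)\,h_j=\ell\big(\Phi(\delta J)\theta\big)\ge0.$$

As $m$ is arbitrary, this holds for every polynomial that is nonnegative on $[0,\infty)$.

By Stieltjes' theorem [16], a linear functional on polynomials with this positivity property is integration against a positive measure $\nu$ on $[0,\infty)$. Thus $\int u^jd\nu=\Phi^{(j)}(0)$ for all $j$. Monotone convergence gives $\int e^{zu}d\nu=\Phi(z)$ for small $z>0$, and analytic continuation gives it for $z\le0$. □

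**Corollary 3.4.** *Under (H), for every $\theta$, the backward difference scheme converges at all but countably many horizons. For each explicit method, and each method of order at least two, there is a problem satisfying (H) that has a trajectory on $[0,\infty)$, although $(PDA)$ is infeasible for every $\delta>0$ and $N\ge2$.*

*Proof.* For backward differences, $R=S_1=1/(1-z)$ is the transform of $e^{-u}du$. For an explicit method, $R$ is a nonconstant polynomial and is unbounded at $-\infty$. For a positive method of order at least two we would have $R''(0)=1$. Its measure would have mean $1$ and variance $0$, so the rational function $R$ would equal $e^z$. In the last two cases (a) fails, and hence so does (c). □

## 4. Sufficient Conditions of Convergence For Arbitrary Schemes

We now show that the failure of the other methods is confined to exceptional data. Let

$$D_T=\{\theta:\ \mathcal X_T(\theta)\ne\emptyset\}$$

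be the convex set of feasible initial data. Let $\mathcal A_T$ be the hull of all trajectories on $[0,T]$, with arbitrary initial points, and put $\mathcal A_T=\emptyset$ if there are none. For $\rho>0$ define the closed convex set

$$\Gamma_\rho=\{\xi\in\mathcal A_T:\ \xi'\in\Gamma\text{ whenever }\xi'\in\mathcal A_T,\ |\xi'-\xi|\le\rho\}.$$

**Lemma 4.1.** *Let $X$ be a trajectory on $[0,T']$ with hull $\mathcal A$, and let $T<T'$. There is a smooth trajectory $Y$ with $(Y(t),Y'(t))\in\operatorname{ri}(\Gamma\cap\mathcal A)$ for all $t\in[0,T]$.*

*Proof.* Choose $0<\eta<(T'-T)/2$ so small that the restriction of $X$ to $[\eta,T'-\eta]$ still has hull $\mathcal A$. Apply Lemma 2.3 on $[T'-\eta,T']$ to continue $X$ to the right, and its mirror statement on $[0,\eta]$ to continue $X$ to the left. Let $G_\varepsilon$ be the Gaussian density of variance $\varepsilon^2$, and put $Y=X*G_\varepsilon$. Then $(Y,Y')=Z*G_\varepsilon$.

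The sets $B_j$ belonging to the right end lie in $(T'-\eta,t_*]$ for some $t_*<T'$. Let $\tau\in[\eta,T'-\eta]$ and $d\mu=G_\varepsilon(t-\tau)dt$. Then

$$\mu(B_j)\ge|B_j|\,G_\varepsilon(t_*-\tau),\qquad G_\varepsilon(t-\tau)\le G_\varepsilon(t_*-\tau)\,e^{-(t-t_*)^2/(2\varepsilon^2)}\quad(t\ge T').$$

So (8) holds for small $\varepsilon$, uniformly in $\tau$, and the $\mu$-mean of $Z$ over $(T'-\eta,\infty)$ lies in $\Gamma\cap\mathcal A$. The same is true over $(-\infty,\eta)$.

The mean over $[\eta,T'-\eta]$ lies in $\operatorname{ri}(\Gamma\cap\mathcal A)$, by Lemma 2.3 for a measure with no tail. Hence $(Y(\tau),Y'(\tau))$, a convex combination of these three means with positive weights, lies in the relative interior. Restrict $Y$ to $[\eta,\eta+T]$ and translate time. □

**Theorem 4.2.** *Suppose that (H) holds.*

*(i) There is a set of at most $n(s+1)+1$ critical horizons, depending only on $F$, with the following property. For every other $T$ and every $\theta\in\operatorname{ri}D_T$, there are $\bar X\in\mathcal X_T(\theta)$ and $\rho>0$ such that*

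$$(\bar X(t),\bar X'(t))\in\Gamma_\rho\quad\text{a.e. on }[0,T]. \tag{16}$$

*(ii) If $\theta\in\operatorname{int}D_T$, then $T$ is not critical and $\mathcal A_T=\operatorname{aff}\Gamma$. Thus (16) is Slater's condition. In particular, $\bar X(t)\in\operatorname{int}\operatorname{dom}F$ for all $t\in[0,T]$.*

*Proof.* (i) If $T<T'$, a trajectory on $[0,T']$ is covered by finitely many translates of trajectories on $[0,T]$. Hence $\mathcal A_{T'}\subset\mathcal A_T$. Call $T$ *critical* if this inclusion is strict for every $T'>T$. Different critical horizons have nonempty hulls of different dimensions. Since $\dim\Gamma\le n(s+1)$, there are at most $n(s+1)+1$ of them.

Let $\mathcal A_{T'}=\mathcal A_T\neq\emptyset$ with $T'>T$. Choose finitely many trajectories on $[0,T']$ whose hulls $\mathcal A^j$ together span $\mathcal A_T$. Apply Lemma 4.1 to each, and let $Y$ be the average of the resulting trajectories.

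Suppose an affine function is nonnegative on $\Gamma\cap\mathcal A_T$ and vanishes at $(Y(t),Y'(t))$. Then it vanishes at a relative interior point of each $\Gamma\cap\mathcal A^j$, hence on each $\mathcal A^j$, and hence on $\mathcal A_T$. It follows that $(Y(t),Y'(t))\in\operatorname{ri}(\Gamma\cap\mathcal A_T)$. By compactness, $(Y,Y')$ stays in some $\Gamma_{\rho_0}$.

Since $Y(0)\in D_T$ and $\theta\in\operatorname{ri}D_T$, we can write $\theta=\alpha Y(0)+(1-\alpha)\hat\theta$ with $0<\alpha<1$ and $\hat\theta\in D_T$. For any $\hat X\in\mathcal X_T(\hat\theta)$, the trajectory $\bar X=\alpha Y+(1-\alpha)\hat X$ satisfies (16) with $\rho=\alpha\rho_0$.

(ii) We have $D_T\subset\operatorname{dom}F$, and $\operatorname{ri}\Gamma$ projects onto $\operatorname{int}\operatorname{dom}F$. Therefore

$$O=\{(X,V)\in\operatorname{ri}\Gamma:\ X\in\operatorname{int}D_T\}$$

is a nonempty relatively open subset of $\operatorname{aff}\Gamma$. Choose in it an affine basis $(X^j,V^j)$ of $\operatorname{aff}\Gamma$. Let $L$ be a linear map on $\mathbb R^{ns}$ whose graph lies in the direction space of $\operatorname{aff}\Gamma$.

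For some $\varepsilon>0$, the solutions of

$$X'=V^j+L(X-X^j),\qquad X(0)=X^j,$$

satisfy $(X,X')\in O$ on $[0,\varepsilon]$. They end in $D_T$, so they continue to trajectories on $[0,T+\varepsilon]$. Thus $\mathcal A_{T+\varepsilon}$ contains every $(X^j,V^j)$, and $\mathcal A_{T+\varepsilon}=\mathcal A_T=\operatorname{aff}\Gamma$. The last assertion follows by projecting (16) and using the continuity of $\bar X$. □

**Theorem 4.3.** *Suppose that (H) holds, and take any Runge–Kutta method with $b_j\ge0$ and $\sum b_j=1$.*

*(i) If $T$ is not critical and $\theta\in\operatorname{ri}D_T$, the scheme converges at $(\theta,T)$.*

*(ii) If $\theta\in\operatorname{int}D_T$, the Hausdorff distance between $\mathcal X_T^\delta(\theta)$ and $\mathcal X_T(\theta)$ is $O(\delta)$. If also $f$ and $\varphi_0$ are locally Lipschitz, the optimal values differ by $O(\delta)$.*

*In particular, for every $T$ the scheme converges for Lebesgue almost every $\theta$.*

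*Proof.* Write $\mathcal A_T$ in the form (7), and take $\bar X$ and $\rho$ from (16).

(i) Let $X\in\mathcal X_T(\theta)$, $0<\alpha\le1$ and $X^\alpha=(1-\alpha)X+\alpha\bar X$. The pair $Z^\alpha=(X^\alpha,(X^\alpha)')$ lies in $\Gamma_{\alpha\rho}$ a.e. Let $u_k\in U$ be the mean of $(X^\alpha)'-v(X^\alpha)$ over $[k\delta,(k+1)\delta]$.

Starting from $\theta$, apply the method on the $k$-th step to the equation $Y'=v(Y)+u_k$ in $W$. For small $\delta$ the stage equations are uniquely solvable. Both $X_k$ and $X^\alpha(k\delta)$ satisfy

$$Y_{k+1}=Y_k+\delta\big(v(Y_k)+u_k\big)+O(\delta^2).$$

By Gronwall's inequality they differ by $O(\delta)$, uniformly in $X$ and $\alpha$.

The pairs $(X_{ki},v(X_{ki})+u_k)$ and $(X_k,v(X_k)+u_k)$ belong to $\mathcal A_T$. They lie within $C\delta$ of the mean of $Z^\alpha$ over the step, and this mean is in $\Gamma_{\alpha\rho}$. For $\alpha=C\delta/\rho$ they therefore belong to $\Gamma$. Hence $\operatorname{dist}(X,\mathcal X^\delta_T(\theta))=O(\delta)$ uniformly in $X$, and (6) holds.

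(ii) Now $\Gamma\subset\mathcal A_T$. Given a feasible point of $(PDA)$, write

$$\xi_k:=\sum_jb_j(X_{kj},V_{kj})=(\tilde X_k,\,v(\tilde X_k)+u_k)\in\Gamma,\qquad u_k\in U.$$

Solve $Y'=v(Y)+u_k$ on the $k$-th step, with $Y(0)=\theta$ and the last step prolonged to $T$. As before, $Y=X_k+O(\delta)$ on that step. So $(Y,Y')=\xi_k+e$, where $e$ is parallel to $\mathcal A_T$ and $|e|\le C\delta$. For $\alpha=C\delta/\rho$,

$$(1-\alpha)(Y,Y')+\alpha(\bar X,\bar X')=(1-\alpha)\xi_k+\alpha\Big((\bar X,\bar X')+\frac{1-\alpha}\alpha e\Big)\in\Gamma.$$

Thus $(1-\alpha)Y+\alpha\bar X$ is an element of $\mathcal X_T(\theta)$ within $O(\delta)$ of the discrete trajectory. Together with the proof of (i), this gives both estimates.

Finally, $D_T\setminus\operatorname{int}D_T$ has measure zero because $D_T$ is convex. For $\theta\notin D_T$, convergence follows from Lemma 2.1. □

Under a Slater condition, adjoint functions of bounded variation are classical [14]. Theorem 4.2 supplies that condition, and so lets us carry out the limit procedure of [6], here in first order form. We write $N_\Gamma$ for the normal cone.

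**Corollary 4.4.** *Suppose that (H) holds, $f(\cdot,t)$ and $\varphi_0$ are convex, and $\theta\in\operatorname{int}D_T$. For small $\delta$, every solution of $(PDA)$ with forward differences satisfies the Euler–Lagrange and transversality inclusions*

$$\Big(\frac{p_{k+1}-p_k}\delta-w_k,\ p_{k+1}\Big)\in N_\Gamma(X_k,V_{k1}),\quad w_k\in\partial f(X_k,k\delta),\quad -p_N\in\partial\varphi_0(X_N). \tag{17}$$

*All such sequences $p_k$ are uniformly bounded and have uniformly bounded variation.*

*A trajectory $\tilde X\in\mathcal X_T(\theta)$ solves $(PC)$ if and only if it satisfies the following limit of (17). There exist a vector $p_T\in-\partial\varphi_0(\tilde X(T))$, a measurable selection $w(t)\in\partial f(\tilde X(t),t)$ and a vector measure $\pi$ on $[0,T]$ such that, with $p(t)=p_T-\pi((t,T])$,*

$$\int_{[0,T]}\langle Y-\tilde X,\ d\pi-w\,dt\rangle+\int_0^T\langle p,\ V-\tilde X'\rangle\,dt\le0 \tag{18}$$

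*for all continuous $Y$ and measurable $V$ with $(Y,V)\in\Gamma$ a.e.*

*Proof.* The construction in Theorem 4.3(i), with $\alpha=1$, gives a discrete trajectory with $(\bar X_k,\bar V_k)\in\Gamma_{\rho/2}\subset\operatorname{ri}\Gamma$. The finite-dimensional Kuhn–Tucker theorem [13] then yields (17). The vectors $w_k$ and $p_N$ are uniformly bounded.

Let $L$ be the linear part of $v$. There is $c>0$ such that $(\bar X_k+e,\bar V_k+Le)\in\Gamma$ for $|e|\le c$. Test (17) on these points, maximize over $e$ and sum by parts. With $E_k=X_k-\bar X_k$ we obtain

$$c\sum_k\big|p_{k+1}-p_k-\delta w_k+\delta L^*p_{k+1}\big|\le\langle p_N,E_N\rangle-\delta\sum_k\langle w_k,E_k\rangle=O(1).$$

Gronwall's inequality now bounds $p_k$ and its variation.

Pass to a subsequence along which the discrete solutions converge uniformly to a solution $\tilde X$ of $(PC)$, their derivatives converge weakly* in $L^\infty$, and $p_N\to p_T$. We may also assume that the step functions $w_k$ converge weakly* to $w$, and that the measures with masses $p_{k+1}-p_k$ at $k\delta$ converge weakly* to $\pi$. By Helly's theorem the step functions $p_{k+1}$ converge to $p$ in $L^1$. The subgradient inequalities pass to the limit, for $f$ after integration over arbitrary subintervals. Testing (17) on the means of $(Y,V)$ over the steps, summing and letting $\delta\to0$ gives (18).

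For any multipliers as in the statement, any $Y\in\mathcal X_T(\theta)$ and $V=Y'$, the left side of (18) equals

$$\langle p_T,Y(T)-\tilde X(T)\rangle-\int_0^T\langle w,Y-\tilde X\rangle\,dt.$$

By convexity this is at least the cost of $\tilde X$ minus the cost of $Y$, which proves sufficiency. If $Y$ is another solution, equality holds throughout, and the same multipliers serve for $Y$. This proves necessity for every solution. □

## 5. Numerical Application

We first compare the two difference schemes on a second order polyhedral problem.

**Example 5.1.** Consider the braking problem

$$\text{minimize }-x(2),\qquad -2\le x''\le2,\quad x\ge0,\quad x(0)=1,\quad x'(0)=-2.$$

Every trajectory satisfies $x(t)\le(1-t)^2$, and this bound is itself a trajectory. The optimal value is $-1$. Decreasing $x(0)$ destroys feasibility, so $\theta$ is a boundary point of $D_2$.

Let $1/\delta\ge2$ be an integer. Forward differences give

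$$x_k\le(1-k\delta)^2-k\delta^2,$$

which equals $-\delta$ at $k\delta=1$. The scheme of [6] is therefore infeasible for every such step. Backward differences give

$$x_k\le(1-k\delta)^2+k\delta^2.$$

This bound is feasible, and it is the gamma mean (15) of $(1-t)^2$. For $N\delta=2$ the optimal value is $-1-2\delta$.

| $\delta$ | Bound at $t=1$, forward | Value, forward | Bound at $t=1$, backward | Value, backward |
|---|---|---|---|---|
| $0.1$ | $-0.1$ | $+\infty$ | $0.1$ | $-1.2$ |
| $0.01$ | $-0.01$ | $+\infty$ | $0.01$ | $-1.02$ |
| $0.001$ | $-0.001$ | $+\infty$ | $0.001$ | $-1.002$ |

Table 1: The two difference schemes in Example 5.1.

**Example 5.2.** The common higher order methods also fail on polyhedral problems. Write

$$\log R(z)=z+cz^{r+1}+c'z^{r+2}+\cdots,\qquad c\ne0,\quad r\ge1,$$

and suppose that $r$ is even or $c<0$. This includes the midpoint, trapezoidal, Hermite–Simpson and classical fourth order methods. Let $m$ be the even one of $r+1$ and $r+2$. Consider

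$$x^{(m+1)}=0,\qquad x\ge0,$$

with the initial data of the trajectory $x(t)=(t-1)^m$. The nodal values are $x_k=[R(\delta\,d/dt)^kx](0)$. With $e=k\delta-1$, they equal

$$x_k=\begin{cases}e^m+k\delta\,m!\,c\,\delta^r,& r\text{ odd},\\ e^m+k\delta\,m!\,\delta^r(ce+c'\delta),& r\text{ even}.\end{cases}$$

For odd $r$ we have $c<0$, and we choose $k$ with $|e|\le\delta$. For even $r$, fix $K>|c'/c|$ and choose $k$ with $ce<0$ and $K\delta\le|e|\le(K+1)\delta$. In both cases $x_k<0$ for small $\delta$. Hence, for every $T>1$, the problem $(PDA)$ is infeasible for all small steps.

**Example 5.3.** The following problems explain three restrictions in our theorems.

*Exceptional horizons occur.* The problem $x''=-2$, $x\ge0$, $\theta=(1,0)$ is feasible up to $T=1$. Backward differences with $N\delta=1$ give $x_N=-\delta$, so the discrete problem is infeasible.

*Convexity is needed.* The system $\tau'=1$, $x'=x$, $x\le e^\tau$ with $(\tau,x)(0)=(0,1)$ has a trajectory on $[0,\infty)$. For $\delta<1$, backward differences give $x_1=(1-\delta)^{-1}>e^\delta$.

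*Bounded values are needed in Theorem 4.3.* Let $s=1$, $F(x)=\mathbb R$ for $x\ge0$ and $F(x)=\emptyset$ otherwise. Take $\theta=1$, $f=0$ and $\varphi_0(x)=x$. The value of $(PC)$ is $0$. Forward differences leave $x_N$ unconstrained and give $-\infty$.

## 6. Conclusions

For time-independent inclusions with closed convex graph and bounded values, convergence of a Runge–Kutta approximation for all initial data, at all but countably many horizons, is equivalent to absolute monotonicity of the method. Backward differences therefore need neither a constraint qualification nor the relaxation of constraints used in other transcription methods [9]. No assumption is made on the contacts with the constraints, which can be infinite in number even for chains of integrators [18]. At interior feasible initial data Slater's condition holds automatically, and the forward difference procedure of [6] is justified there.

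The necessity proof in Theorem 3.3 uses nonpolyhedral convex constraints. Within the polyhedral class, positive methods converge in the same sense and Example 5.2 excludes many others, but we have not obtained a complete classification for that class.
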